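\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}
\title{Solvability and Undecidability of an Optimal Execution Problem\\ with Regime Switching and Trading Halts}
\author{Claude}
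\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear-quadratic execution problem with dark pools and regime switching, in which a portfolio must reach prescribed weights at a fixed time. Each asset has one regime in which it alone is halted, the portfolio earns a regime-dependent carry, and all switching rates are positive. We give a necessary and sufficient condition for the expected cost to be finite from every initial state. Apart from an elementary nondegeneracy condition, an associated Lotka--Volterra system must explode before the horizon, and the differences of its growth rates must be square integrable. We then show that no rank test, and indeed no algorithm, can replace this condition. For one fixed market with many assets and integer coefficients, and with rational target weights as the only input, solvability at horizon one is $\Sigma^0_2$-complete, the critical horizons are exactly the positive left-computably-enumerable reals, and the optimal cost can be finite but not computable. In particular, it is undecidable whether a Markov jump linear system with constant coefficients can be steered into a given subspace with finite expected energy.
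\end{abstract}

{\bf AMS Subject Classification:} 93E20, 93B05, 91G80, 03D35

{\bf Keywords:} optimal execution, regime switching, trading halts, Riccati systems with singular terminal values, Lotka--Volterra systems, undecidability

\section{Introduction and overview}
We are concerned with the following execution problem for $d\geq2$ assets: minimize
\begin{equation}\label{cost}
J(\xi,\beta)=\E\left[\int_0^T\left(\xi_t^\top\eta_t^{\alpha_t}\xi_t+X_t^\top\lambda_t^{\alpha_t}X_t+\int_\cE\beta_t(e)^\top\gamma_t^{\alpha_t}(e)\beta_t(e)\,\nu(\mathrm de)\right)\dd t\right]
\end{equation}
over square integrable $\R^d$-valued controls $(\xi,\beta)$, subject to
\begin{equation}\label{state}
X_t=x-\int_0^tH^{\alpha_s}\xi_s\dd s-\int_0^t\!\!\int_\cE\beta_s(e)\,N(\mathrm ds,\mathrm de),\qquad
C_t=c+\int_0^ta^{\alpha_s}\cdot X_s\dd s,\qquad X_T=wC_T.
\end{equation}
The Markov chain $\alpha$ has $\ell\geq d$ states and all its switching rates are positive. The Poisson random measure $N$ has a finite intensity measure $\nu$, and $w,a^1,\dots,a^\ell\in\R^d$ are constant vectors. With $\be_k$ the $k$-th unit vector, we put $H^k=I-\be_k\be_k^\top$ for $k\leq d$ and $H^i=I$ for $i>d$.

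The cost is of the Almgren--Chriss type \cite{AC}: $X$ is the vector of positions, $\xi$ is the trading rate at the exchange, and $\beta$ is the order placed in the dark pool. In regime $k\leq d$ the exchange halts trading in asset $k$, and in the remaining regimes, if there are any, all assets trade. The scalar $C$ is the capital of the fund. It accumulates the carry $a^i\cdot X$ in regime $i$ and bears no diffusive price risk. The terminal constraint prescribes the portfolio weights $w$, and $w=0$ is the usual liquidation constraint.

A terminal constraint turns into a singular terminal value for the backward equation of the problem; see \cite{AJK,GHS,KP} for a single asset. Fu, Shi and Xu \cite{FSX}, whose paper is our starting point, add regime switching and prove existence and uniqueness for the resulting system of backward stochastic differential equations. Fu, Ruf, Shi and Xu \cite{FRSX} treat several assets with dark pools, and Ackermann, Kruse, Petrov and Popier \cite{AKPP} allow a general linear terminal constraint. In all these works the constrained coordinates can be traded at all times. The constraint is then easy to meet, and this yields the a priori bound under which the penalized equations converge on $[0,T)$. Once a regime can close a market, that bound is lost, and one has to decide first whether the value function is finite at all.

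This is a controllability question, and the known answers to such questions are algebraic. A deterministic system $\dot S=AS+B\xi$ can be steered from every state into $\ker\Pi$ if and only if $(\Pi B,\Pi AB,\Pi A^2B,\dots)$ has the same rank as $\Pi$, whatever the horizon. For It\^o equations with constant coefficients, Buckdahn, Quincampoix and Tessitore \cite{BQT} characterize approximate controllability by invariant subspaces, and L\"u and Wang \cite{LW} obtain a Kalman-type classification that includes exact null controllability. For Markov switching systems, Goreac and Martinez \cite{GM} and Goreac, Grosu and Rotenstein \cite{GGR} give invariance conditions for approximate null controllability. Exact null controllability has also been expressed through singular or limiting Riccati equations \cite{ST,Goreac}. One might therefore expect a rank test for regime switching systems with a linear terminal constraint. We show that there is none.

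Our first result solves the question for \eqref{cost}-\eqref{state}. The answer is given by the Lotka--Volterra system
\begin{equation}\label{LV}
\phi_k'(\tau)=\phi_k(\tau)\,\big(a^k\cdot\phi(\tau)\big),\quad k=1,\dots,d,\qquad\phi(0)=w.
\end{equation}
Let $\tau^*\in(0,\infty]$ be its explosion time, and let $g_i=a^i\cdot\phi$ for $i=1,\dots,\ell$. The system arises as follows. In regime $k$ the position $X^k$ is frozen, so the weight $X^k/C$ decays at the rate $a^k\cdot X/C$. Since any regime may come next, the weights must obey all $d$ of these laws at once during the last $\tau^*$ units of time. Theorem \ref{thm:criterion} states that, apart from an elementary nondegeneracy condition, the value is finite from every initial state if and only if $\tau^*<T$ and all differences $g_i-g_j$ lie in $L^2(0,\tau^*)$. Thus a finite-dimensional linear system with constant coefficients and unconstrained controls has a positive critical horizon. In Example \ref{ex:two}, with two assets and two regimes, it equals $\log2$.

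Our second result, Theorem \ref{thm:undecidable}, shows that this criterion cannot be made effective. There are a number $d$, which we do not try to optimize, and fixed integer vectors $a^1,\dots,a^d$ for which solvability at $T=1$, as a property of the rational target $w$, is $\Sigma^0_2$-complete. It is thus strictly harder than the halting problem. In the same market the critical horizon can be any positive real that is computably approximable from below. With rational switching rates, no dark pool and the cost $\E\int_0^1|\xi_t|^2\dd t$, the value can be finite but not computable, so that penalization converges at no computable rate.

Undecidability is known for control systems with state-dependent switching \cite{BT} and for discrete-time linear systems with nonconvex control sets \cite{FOPSW}, in both cases over unbounded time. To our knowledge it has not been observed for a convex linear-quadratic problem with constant coefficients on a fixed interval. Our reduction uses several existing ideas. The passage from Diophantine equations to trigonometric expressions along a dense curve is due to Richardson \cite{Richardson}. That explosion is undecidable for polynomial differential equations, and that explosion times of analytic ones need not be computable, is shown in \cite{GBC} and \cite{GZB}, respectively. The embedding into a Lotka--Volterra system by means of monomials is that of Brenig and Goriely \cite{BG}. The new ingredients are the link between \eqref{state} and \eqref{LV}, and a construction that prescribes the explosion time and the integrability of $g_i-g_j$ independently.

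Section \ref{sec:penalized} recalls the penalized problem and its Riccati system. Section \ref{sec:solvability} proves the solvability criterion, and Section \ref{sec:undecidable} the undecidability result. A lemma on polynomial differential equations is proved in the appendix.

\subsection*{Notation}
{\bf Driving processes.} We use the probabilistic setting of \cite{FSX}. A Brownian motion $W$, the measure $N$ on $\R^+\times\cE$ with $\nu(\cE)<\infty$, and the chain $\alpha$ are independent. The chain takes values in $\cM=\{1,\dots,\ell\}$ and has generator $Q=(q^{ij})$. The case $\nu=0$, in which there is no dark pool, is allowed. We write $\mathbb F$ and $\mathbb G$ for the augmented filtrations of $(W,N,\alpha)$ and of $(W,N)$.

{\bf Strategies.} A pair $(\xi,\beta)$ is \emph{admissible} if it is $\mathbb F$-predictable, $\E\int_0^T(|\xi_t|^2+\int_\cE|\beta_t(e)|^2\nu(\mathrm de))\dd t<\infty$, and $X_T=wC_T$ a.s. The value $V(T;x,c,i)$ is the infimum of $J$ over admissible pairs when $\alpha_0=i$, with $\inf\emptyset=\infty$.

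{\bf Convention.} We put $t_0=T-\tau^*\in[-\infty,T)$. Dots denote derivatives in $t$, and primes derivatives in $\tau$. The constant $K\geq1$ may change from line to line.

The following conditions on \eqref{cost}-\eqref{state} are assumed in the whole paper.
\begin{ass}\label{ass}
We have $\ell\geq d\geq2$ and $q_\star:=\min_{i\neq j}q^{ij}>0$. The coefficients $\eta^i,\lambda^i,\gamma^i$ are bounded, $\mathbb G$-predictable processes on $[0,\infty)$ with values in the positive semidefinite matrices, and $\eta^i\geq\eta_\star I$ for a constant $\eta_\star>0$.
\end{ass}
Since the coefficients are bounded, the value is finite exactly when an admissible pair exists.

\section{The penalized stochastic control problem}\label{sec:penalized}
In this section we consider a general Markov jump linear system. Given any generator $Q$ and constant matrices $A^i$, $B^i$ and $\Pi$, the problem is
\begin{equation}\label{MJLS}
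\E\int_0^T|\xi_t|^2\dd t\to\min,\qquad\dot S_t=A^{\alpha_t}S_t+B^{\alpha_t}\xi_t,\qquad\Pi S_T=0.
\end{equation}
By the \emph{basic case} of \eqref{cost}-\eqref{state} we mean $\eta^i=I$, $\lambda^i=0$ and $\nu=0$. It has the form \eqref{MJLS} with
\[
S=\begin{pmatrix}X\\C\end{pmatrix},\qquad A^i=\begin{pmatrix}0&0\\(a^i)^\top&0\end{pmatrix},\qquad B^i=-\begin{pmatrix}H^i\\0\end{pmatrix},\qquad\Pi=(I,\,-w).
\]

For $L\in\mathbb N$, drop the constraint and minimize $J^L(\xi)=\E[\int_0^T|\xi_t|^2\dd t+L|\Pi S_T|^2]$. It is classical, see \cite[Chapter 4]{CFT}, that the Riccati system
\begin{equation}\label{Riccati}
-\dot Y^i=(A^i)^\top Y^i+Y^iA^i-Y^iB^i(B^i)^\top Y^i+\sum_{j=1}^\ell q^{ij}Y^j,\qquad Y^i_T=L\,\Pi^\top\Pi,\qquad i\in\cM,
\end{equation}
has a unique solution $(Y^{L,i})_{i\in\cM}$ on $[0,T]$, which is positive semidefinite. The minimum of $J^L$ is $V^L=S_0^\top Y_0^{L,\alpha_0}S_0$, and it is attained by the feedback $\xi^L_t=-(B^{\alpha_{t-}})^\top Y_t^{L,\alpha_{t-}}S_t$. The next lemma is standard.

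\begin{lemma}\label{lem:penal}
As $L\to\infty$, $V^L$ increases to the value $V\in[0,\infty]$ of \eqref{MJLS}. If $V<\infty$, then \eqref{MJLS} has an optimal control $\xi^*$, and
\begin{equation}\label{convexity}
\E\int_0^T|\xi^*_t-\xi^L_t|^2\dd t\leq V-V^L.
\end{equation}
\end{lemma}
\begin{proof}
Clearly $V^L$ is nondecreasing and $V^L\leq V$. Suppose that $\sup_LV^L<\infty$. Then a subsequence of $(\xi^L)$ converges weakly in $L^2$ to some $\xi^*$. The map $\xi\mapsto\Pi S_T$ is affine and continuous into $L^2(\Omega)$, hence weakly continuous, and $\E|\Pi S_T|^2\leq V^L/L$ under $\xi^L$. Therefore $\xi^*$ meets the constraint, and $V\leq\E\int_0^T|\xi^*_t|^2\dd t\leq\sup_LV^L$. Finally, $J^L(\xi^*)=V$, and \eqref{convexity} follows by expanding the quadratic functional $J^L$ at its minimizer $\xi^L$.
\end{proof}

\section{Solvability of the control problem \eqref{cost}-\eqref{state}}\label{sec:solvability}
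\begin{definition}\label{def:feasible}
A horizon $T>0$ is \emph{feasible} if the value is finite for every initial state and every initial regime. We use this term for \eqref{MJLS} as well.
\end{definition}

\begin{theorem}\label{thm:criterion}
Under Assumption \ref{ass}, the horizon $T$ is feasible for \eqref{cost}-\eqref{state} if and only if the following three conditions hold:
\begin{itemize}
\item[\rm(F1)] for each $k\leq d$, we have $w_k\neq0$, and $a^k_j\neq0$ for some $j\neq k$;
\item[\rm(F2)] $\tau^*<T$;
\item[\rm(F3)] $\int_0^{\tau^*}|g_i(\tau)-g_j(\tau)|^2\dd\tau<\infty$ for all $i,j\in\cM$.
\end{itemize}
Moreover, if {\rm(F1)} and {\rm(F3)} hold and $\tau^*<\infty$, there is a constant $K$ such that, for all $h\in(0,1]$ and all $(x,c,i)$,
\begin{equation}\label{rate}
V(\tau^*+h;x,c,i)\leq K\Big(\frac{|x|^2}{h}+\frac{c^2}{h^3}\Big),\qquad V(\tau^*+h;0,1,i)\geq\frac1{Kh^3}.
\end{equation}
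\end{theorem}
In particular, feasibility depends neither on the cost coefficients, nor on the dark pool, nor on the sizes of the positive switching rates. The set of feasible horizons is either empty or $(\tau^*,\infty)$. In the second case we call $\tau^*$ the \emph{critical horizon}.

To prove Theorem \ref{thm:criterion}, we treat the periods after and before $t_0$ separately. After $t_0$ the investor has no choice. The argument is in the spirit of the invariance conditions of \cite{BQT,GM}, except that the invariant subspace moves.

\begin{proposition}\label{prop:rigid}
Under any admissible pair, almost surely $X_t=\phi(T-t)C_t$ for all $t\in[0,T]$ with $t>t_0$. On this interval,
\begin{equation}\label{forced}
\dot C_t=g_{\alpha_t}(T-t)\,C_t,\qquad\dot X^k_t=(g_{\alpha_t}-g_k)(T-t)\,X^k_t,\quad k\leq d.
\end{equation}
If $T\geq\tau^*$, then $C_{t_0}=0$ a.s. If $T<\tau^*$, then $V(T;x,c,i)<\infty$ if and only if $x=\phi(T)c$.
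\end{proposition}
\begin{proof}
Fix $t_1\in[0,T)$ with $t_1>t_0$, so that $\phi(T-\cdot)$ is bounded on $[t_1,T]$. On this interval put
\[
D_t=X_t-\phi(T-t)C_t,\qquad R_t=|D_t^{\alpha_t}|^2,
\]
where the components $D^i$, $\beta^i$ and $\phi_i$ are read as zero for $i>d$. Then $\E\sup_t|D_t|^2<\infty$ and $D_T=0$. While $\alpha_t=k\leq d$, the control $\xi$ does not act on $X^k$. By \eqref{LV}, the drift of $D^k$ is then
\[
\phi_k'(T-t)C_t-\phi_k(T-t)\,a^k\cdot X_t=-\phi_k(T-t)\,a^k\cdot D_t.
\]
Since $\alpha$ and $N$ have no common jumps, It\^o's formula shows that $t\mapsto\E R_t$ is absolutely continuous, with derivative
\[
\E\bigg[-2D_t^{\alpha_t}\phi_{\alpha_t}(T-t)\,a^{\alpha_t}\cdot D_t+\int_\cE\Big(|D_t^{\alpha_t}-\beta_t^{\alpha_t}(e)|^2-|D_t^{\alpha_t}|^2\Big)\nu(\mathrm de)+\sum_{j=1}^\ell q^{\alpha_tj}|D^j_t|^2\bigg].
\]
By Young's inequality the first term is at least $-\frac{q_\star}2|D_t|^2-KR_t$. The second is at least $-\nu(\cE)R_t$, and the third at least $q_\star|D_t|^2-KR_t$. Hence $\frac{\mathrm d}{\mathrm dt}\E R_t\geq\frac{q_\star}2\E|D_t|^2-K\E R_t$, and
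\[
0=e^{KT}\E R_T\geq\frac{q_\star}2\int_{t_1}^Te^{Kt}\,\E|D_t|^2\dd t.
\]
By right-continuity, $D$ vanishes on $[t_1,T]$. This proves the first claim. It gives $\dot C=a^\alpha\cdot X=g_\alpha C$, and the second equation in \eqref{forced} follows by differentiating $X^k_t=\phi_k(T-t)C_t$.

If $T\geq\tau^*$, then $|C_t|=|X_t|/|\phi(T-t)|\to0$ as $t\downarrow t_0$, because $X$ has bounded paths. If $T<\tau^*$, the first claim at $t=0$ gives $x=\phi(T)c$. Conversely, for such an initial state, let $C$ solve the first equation in \eqref{forced} and put $X_t=\phi(T-t)C_t$. Then $\dot X$ is bounded, and $\dot X^k=0$ in regime $k$. So $(\xi,\beta)=(-\dot X,0)$ is admissible.
\end{proof}

Before $t_0$, the investor has to reach zero capital with a portfolio on a prescribed line. The next lemma shows that this is possible when the portfolios on that line earn the same carry in all regimes.

\begin{lemma}\label{lem:steer}
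Let $\bar p\in\R^d$ have nonzero entries and satisfy $a^i\cdot\bar p=\kappa$ for some $\kappa\in\R$ and all $i\in\cM$. Suppose that for each $i\in\cM$ there are distinct indices $k(i),j(i)\leq d$ such that $a^i_{j(i)}\neq0$, and $k(i)=i$ if $i\leq d$. Then, for every $h>0$ and every initial state and regime, there is a control $(\xi,0)$ under which $X_h\in\R\bar p$ and $C_h=0$ a.s., and
\[
\E\int_0^h|\xi_t|^2\dd t\leq Ke^{Kh}\Big(\frac{|x|^2}h+\frac{c^2}{h^3}\Big),
\]
where $K$ does not depend on $(h,x,c)$.
\end{lemma}
\begin{proof}
For $t<h$ we measure the distance from the target by
\[
\Delta_t=\inf_{u\in\R}\left\{\frac{|X_t-u\bar p|}{h-t}+\frac{|C_t+\kappa(h-t)u|}{(h-t)^2}\right\}.
\]
This quantity does not involve the regime, and $\Delta_0\leq|x|/h+|c|/h^2$.

{\bf Step 1: a plan for one regime.} Suppose that the regime at time $\theta<h$ is $i$. Write $k=k(i)$, $j=j(i)$ and $h_0=h-\theta$, and put
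\[
u=X^k_\theta/\bar p_k,\qquad y=X_\theta-u\bar p,\qquad\delta=C_\theta+\kappa h_0u.
\]
For every $\tilde u\in\R$ we have $|u-\tilde u|\leq|X_\theta-\tilde u\bar p|/|\bar p_k|$. Hence $|y|\leq Kh_0\Delta_\theta$ and $|\delta|\leq Kh_0^2\Delta_\theta$. With $r=(h-t)/h_0$, plan the path
\[
X_t=u\bar p+ry+r(1-r)v\,\be_j,\quad\theta\leq t\leq h,\qquad\text{where }v=-\frac{6}{a^i_j}\Big(\frac\delta{h_0}+\frac{a^i\cdot y}2\Big).
\]
Since $y_k=0$ and $j\neq k$, this path does not trade asset $k$. If the regime stays equal to $i$, then $X_h=u\bar p$ and
\[
C_h=\delta+h_0\Big(\frac{a^i\cdot y}2+\frac{a^i_jv}6\Big)=0.
\]
From $|v|\leq Kh_0\Delta_\theta$ we obtain $|\dot X_t|\leq K\Delta_\theta$ and $|X_t-u\bar p|\leq K(h-t)\Delta_\theta$. Consequently,
\[
|C_t+\kappa(h-t)u|=\Big|\int_t^ha^i\cdot(X_s-u\bar p)\dd s\Big|\leq K(h-t)^2\Delta_\theta.
\]
Thus there is $K_0\geq1$, depending only on $\bar p$ and the vectors $a^i$, such that along the plan
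\begin{equation}\label{replan}
|\dot X_t|\leq K_0\Delta_\theta,\qquad\Delta_t\leq K_0\Delta_\theta,\qquad\theta\leq t<h.
\end{equation}

{\bf Step 2: replanning.} Start the plan at time $0$, and start a new one at each jump of $\alpha$ in $(0,h)$. Let $\xi$ be the left-continuous version of $-\dot X$. The number $n_h$ of these jumps is finite, so the last plan is completed and the target is reached. By \eqref{replan}, $|\xi_t|\leq K_0^{n_h+1}\Delta_0$. Moreover, $n_h$ is stochastically dominated by a Poisson variable with mean $h\max_i|q^{ii}|$. Therefore $\E\int_0^h|\xi_t|^2\dd t\leq Ke^{Kh}h\Delta_0^2$, which is the claimed bound.
\end{proof}

We can now prove the criterion.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
{\bf Necessity of (F1) and (F2).} Let $T$ be feasible. For $\alpha_0=k\leq d$, let $\Omega_k$ be the event that neither $\alpha$ nor $N$ jumps in $[0,T]$. It has positive probability, and on it $X^k\equiv x_k$, so that $x_k=w_kC_T$. Taking $x_k=1$ gives $w_k\neq0$. If $a^k_j=0$ for all $j\neq k$, then the initial state $(x,c)=(0,1)$ gives $C_T=1$ on $\Omega_k$, and hence $w_k=0$, a contradiction. This proves (F1). By Proposition \ref{prop:rigid}, a finite value requires $x=\phi(T)c$ if $T<\tau^*$, and $c=0$ if $T=\tau^*$. This proves (F2).

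{\bf Necessity of (F3).} By (F1), no component of $\phi$ vanishes. Start in regime $k\leq d$ with $x_k=1$. On $\Omega_k$, Proposition \ref{prop:rigid} gives $X^j_t=(\phi_j/\phi_k)(T-t)$ for $t>t_0$, and $X$ has a square integrable derivative. So each ratio $\phi_j/\phi_k$ has a square integrable derivative on $(0,\tau^*)$ and is therefore bounded. Since this also applies to $\phi_k/\phi_j$,
\[
g_j-g_k=\frac{\phi_k}{\phi_j}\Big(\frac{\phi_j}{\phi_k}\Big)'\in L^2(0,\tau^*),\qquad j,k\leq d.
\]
Now let $i>d$, and suppose that $g_i-g_1\notin L^2(0,\tau^*)$. Start in regime $1$ with $x_1=1$. Let $\Omega'$ be the event that, in $[0,T]$, the measure $N$ does not jump and $\alpha$ jumps exactly once, to $i$, at a time $\theta<t_0$. On $\Omega'$ we have $X^1_\theta=1$. We also have $X^1_{t_0}=0$ a.s.\ on $\Omega'$. Indeed, otherwise $X^1$ would be bounded away from zero near $t_0$, and by \eqref{forced} its derivative would not be square integrable. Hence $\int_0^T|\xi_t|^2\dd t\geq1/(t_0-\theta)$ on $\Omega'$. The measure $\mathbb P(\Omega'\cap\{\theta\in\cdot\})$ has a density bounded away from zero on $(0,t_0)$. Thus $\E\int_0^T|\xi_t|^2\dd t=\infty$, which contradicts admissibility.

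{\bf Sufficiency.} Assume (F1)--(F3), and put $p=\phi/\phi_1$. As $p_k'/p_k=g_k-g_1$ is integrable, $p(\tau)$ converges, as $\tau\uparrow\tau^*$, to a vector $\bar p$ with nonzero entries. Since $\phi$ explodes, $|\phi_1(\tau)|\to\infty$.

We check the hypotheses of Lemma \ref{lem:steer}. Suppose that $(a^i-a^j)\cdot\bar p\neq0$ for some $i,j$. From $g_i-g_j=\phi_1\,(a^i-a^j)\cdot p$ and (F3) we get $\phi_1\in L^2(0,\tau^*)$. Then $\phi_1'/\phi_1=\phi_1\,a^1\cdot p$ is integrable and $\phi_1$ is bounded, which is false. So $a^i\cdot\bar p$ does not depend on $i$. For $i\leq d$, the index $j(i)$ is provided by (F1). For $i>d$ we have $a^i\neq0$, since otherwise (F3) would give $g_1\in L^2(0,\tau^*)$ and again a bounded $\phi_1$. We then choose $j(i)$ with $a^i_{j(i)}\neq0$, and any $k(i)\neq j(i)$.

Apply Lemma \ref{lem:steer} with $h=t_0$. It leads to $C_{t_0}=0$ and $X_{t_0}=U\bar p$, where $U=X^1_{t_0}$ is square integrable. For $t\in(t_0,T]$ define
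\[
U_t=U\exp\Big(\int_{t_0}^t(g_{\alpha_s}-g_1)(T-s)\dd s\Big),\qquad X_t=U_t\,p(T-t),\qquad C_t=\frac{U_t}{\phi_1(T-t)}.
\]
By (F3), $|U_t|\leq K|U|$ with a deterministic constant, and $(X_t,C_t)\to(U\bar p,0)$ as $t\downarrow t_0$. We have $X_t=\phi(T-t)C_t$, and differentiation gives \eqref{forced}. Hence $\dot C=a^\alpha\cdot X$, asset $k$ is not traded in regime $k$, and $X_T=wC_T$. By \eqref{forced} and (F3), the control $\xi=-\dot X$ satisfies
\begin{equation}\label{phase2}
\int_{t_0}^T|\xi_t|^2\dd t\leq K|X_{t_0}|^2.
\end{equation}
Thus $(\xi,0)$ is admissible.

{\bf The estimates \eqref{rate}.} Here $t_0=h\leq1$. The upper bound follows from Lemma \ref{lem:steer}, from \eqref{phase2}, and from $|X_t|^2\leq2|x|^2+2t\int_0^t|\xi_s|^2\dd s$. For the lower bound, take any admissible pair for $(x,c)=(0,1)$. Then $C_h=0$ by Proposition \ref{prop:rigid}. With probability at least $e^{-\nu(\cE)}$ there is no jump of $N$ in $[0,h]$, and on this event
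\[
1\leq K\int_0^h|X_t|\dd t\leq Kh^{3/2}\Big(\int_0^h|\xi_t|^2\dd t\Big)^{1/2}.
\]
Since $\eta^i\geq\eta_\star I$, the lower bound follows.
\end{proof}

In \cite{FSX} the penalized solutions converge at every $t<T$. With trading halts, the singularity fills an interval.

\begin{corollary}
In the basic case, let $T$ be feasible. Then $\sup_L\max_i|Y^{L,i}_t|$ is finite for $t\in[0,t_0)$ and infinite for $t\in[t_0,T]$. As $t\uparrow t_0$, it lies between two positive multiples of $(t_0-t)^{-3}$.
\end{corollary}
\begin{proof}
The case $t=T$ is clear. For $t<T$, note that \eqref{Riccati} is autonomous, and apply Lemma \ref{lem:penal} and Theorem \ref{thm:criterion} with the horizon $T-t$.
\end{proof}

\begin{example}\label{ex:two}
Let $d=\ell=2$, $a^1=(\theta,1)$, $a^2=(1,\theta)$ and $w=(2,1)$, where $\theta\in\R$. Put $\sigma=\int_0^\tau(\phi_1+\phi_2)$. Then \eqref{LV} gives $\phi_1-\phi_2=e^{\theta\sigma}$ and $\phi_1\phi_2=2e^{(1+\theta)\sigma}$. Hence
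\[
\tau^*=\int_0^\infty\frac{\mathrm d\sigma}{\sqrt{e^{2\theta\sigma}+8e^{(1+\theta)\sigma}}},\qquad
\int_0^{\tau^*}|g_1-g_2|^2\dd\tau=\int_0^\infty\frac{(1-\theta)^2e^{2\theta\sigma}\dd\sigma}{\sqrt{e^{2\theta\sigma}+8e^{(1+\theta)\sigma}}}.
\]
A feasible horizon therefore exists if and only if $-1<\theta<1/3$ or $\theta=1$. For $\theta=0$, the horizon $T$ is feasible if and only if $T>\log2$.
\end{example}

\section{The undecidability result}\label{sec:undecidable}
We first recall some terminology. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy. It is \emph{left-c.e.}\ (left-computably-enumerable) if it is the limit of a nondecreasing computable sequence of rationals. The sum of $4^{-j}$ over the indices $j$ of halting programs is left-c.e., and the halting problem can be decided from its approximations, so it is not computable; examples of this kind go back to Specker \cite{Specker}. A set is $\Sigma^0_2$ if it has the form $\{n:\exists j\,\forall k\ \mathcal R(n,j,k)\}$ with a decidable relation $\mathcal R$. It is \emph{$\Sigma^0_2$-complete} if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map. Such a set is undecidable even with an oracle for the halting problem. We use three known facts.
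\begin{itemize}
\item[(K1)] The solution of a polynomial differential equation with rational coefficients and a rational initial value is computable on its maximal interval, uniformly in these data. Its explosion time, if finite, is left-c.e.\ \cite{GZB}.
\item[(K2)] Every computably enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients. This is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}.
\item[(K3)] The set of indices of the finite computably enumerable subsets of $\mathbb N$ is $\Sigma^0_2$-complete \cite[Chapter IV]{Soare}.
\end{itemize}

\begin{theorem}\label{thm:undecidable}
There exist $d\geq2$ and $a^1,\dots,a^d\in\Z^d$ such that, for $\ell=d$ and under Assumption \ref{ass}, the problem \eqref{cost}-\eqref{state} has the following properties.
\begin{enumerate}
\item The set of $w\in\Q^d$ for which $T=1$ is feasible is $\Sigma^0_2$-complete.
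\item A number is the critical horizon for some $w\in\Q^d$ if and only if it is a positive left-c.e.\ real.
\item There is $w\in\Q^d$ for which $T=1$ is feasible and, in the basic case with rational switching rates, $V=V(1;\be_1,0,1)$ is not computable. In particular, no computable function $k\mapsto L(k)$ satisfies $V-V^{L(k)}\leq1/k$ for all $k\geq1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:MJLS}
The set of rational data $(A^i,B^i,Q,\Pi)$ for which $T=1$ is feasible for \eqref{MJLS} is $\Sigma^0_2$-complete. This remains true when all data except $\Pi$ are suitably fixed.
\end{corollary}

The proof has two parts. We first encode an arbitrary left-c.e.\ number as an integral along a polynomial flow. We then place two such integrals in a Lotka--Volterra system, one in (F2) and the other in (F3).

Let $E_0,E_1,\dots$ be a standard enumeration of the computably enumerable subsets of $\Z^2$, with the point $(0,0)$ added to each of them, and put
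\[
\vartheta_n=\sup\Big\{\frac{\zeta_1}{1+\zeta_2^2}:(\zeta_1,\zeta_2)\in E_n\Big\}\in[0,\infty].
\]
These fractions are dense in $\R$ as $(\zeta_1,\zeta_2)$ ranges over $\Z^2$. So every left-c.e.\ real $\vartheta\geq0$ equals some $\vartheta_n$, as one sees by enumerating the fractions smaller than $\vartheta$. A set $E\subset\mathbb N$ is finite exactly when the supremum associated with $E\times\{0\}$ is finite. Hence, by (K3), every $\Sigma^0_2$ set reduces to $\{n:\vartheta_n<\infty\}$.

\begin{lemma}\label{lem:ODE}
There are a polynomial vector field $f$ with integer coefficients and a computable sequence of rational vectors $y^n$ with the following property. The solution of $\mathrm dy/\mathrm ds=f(y)$, $y(0)=y^n$, exists on $[0,\infty)$, its first coordinate $b_n$ is positive, its second coordinate is $1/b_n$, and
\[
\int_0^\infty b_n(s)^2\dd s=\tfrac12+\vartheta_n.
\]
\end{lemma}
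The proof is given in the appendix.

\begin{proposition}\label{prop:embed}
There exist $d\geq2$, vectors $a^1,\dots,a^d\in\Z^d$ and a computable map $(n,n')\mapsto w(n,n')\in\Q^d$ such that, for $\ell=d$ and $w=w(n,n')$:
\begin{itemize}
\item[\rm(i)] $\tau^*=\frac12+\vartheta_n$;
\item[\rm(ii)] if $\vartheta_n<\infty$, then {\rm(F3)} holds if and only if $\vartheta_{n'}<\infty$;
\item[\rm(iii)] with $\tau(s)=\int_0^sb_n^2$, we have $\int_{\tau(s)}^{\tau^*}|(\phi_2/\phi_1)'|^2\dd\tau\geq\int_s^\infty b_{n'}^2$ for all $s\geq0$;
\item[\rm(iv)] {\rm(F1)} holds.
\end{itemize}
\end{proposition}
\begin{proof}
Run two copies of the system of Lemma \ref{lem:ODE}, started at $y^n$ and $y^{n'}$. We denote the joint system again by $\mathrm dy/\mathrm ds=f(y)$, with $y\in\R^m$. The functions $u=b_n$, $1/u$ and $v=b_{n'}$ are among its coordinates.

{\bf Step 1: compression.} Put
\[
\chi(y)=1+|f(y)|^2,\qquad\sigma(s)=\int_0^s\chi(y),\qquad\rho(s)=\frac{e^{-\sigma(s)}}{2+2\sum_j|y_j(0)|}.
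\]
Then $\sigma(s)\geq s$ and $|y_j(s)|\leq|y_j(0)|+\sigma(s)$. Consequently $\rho\to0$ as $s\to\infty$, we have $\rho|y_j|\leq\frac12$, and $\rho P(y)$ is bounded on $[0,\infty)$ for every polynomial $P$. Define
\[
z_0=\exp\Big(\int_0^suv\Big),\qquad z_j=1+\rho y_j\quad(1\leq j\leq m),\qquad z_{m+1}=1+\rho.
\]
Then $z_0\geq1$, and the other $z_j$ take values in $[\frac12,\frac32]$. The map $s\mapsto\tau(s)$ is a diffeomorphism of $[0,\infty)$ onto $[0,\frac12+\vartheta_n)$. In the variable $\tau$,
\begin{equation}\label{zODE}
\frac{z_0'}{z_0}=\frac vu,\qquad z_j'=\frac{\rho\,(f_j(y)-\chi(y)y_j)}{u^2}\quad(1\leq j\leq m),\qquad\frac{\rho'}\rho=-\frac{\chi(y)}{u^2}.
\end{equation}
Since $1/u$ is a coordinate of $y$, the right-hand sides are polynomials in $(\rho,y)$ with integer coefficients. In particular, $z_1',\dots,z_{m+1}'$ are bounded.

{\bf Step 2: embedding.} Let $r\geq2$ be an integer that bounds the degrees of these polynomials in $y$, and let $\Lambda=\rho^{-r}$. Substitute $y_j=(z_j-1)/\rho$ and $\rho=z_{m+1}-1$. Each right-hand side in \eqref{zODE} becomes $\Lambda$ times a polynomial in $z$. Hence
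\[
\frac{\Lambda'}\Lambda=\Lambda P_*(z),\qquad\frac{z_j'}{z_j}=\Lambda P_j(z)\quad(0\leq j\leq m+1),
\]
where $P_*$ and the $P_j$ are Laurent polynomials with integer coefficients that do not depend on $(n,n')$. Let $M_k(z)=\prod_jz_j^{\varepsilon_{kj}}$, $k=1,\dots,d$, be a list of distinct Laurent monomials that begins with $M_1=1$ and $M_2=z_0$ and contains all monomials of $P_*$ and of the $P_j$. Define the integers $a^k_l$ by
\[
P_*+\sum_j\varepsilon_{kj}P_j=\sum_{l=1}^da^k_lM_l.
\]
The positive functions $\phi_k=\Lambda M_k(z)$ then satisfy $\phi_k'/\phi_k=a^k\cdot\phi$. So $\phi$ solves \eqref{LV} with $w(n,n'):=\phi(0)$. This vector is rational, has positive entries, and is computable from $(n,n')$.

{\bf Step 3: verification.} The solution $\phi$ exists on $[0,\frac12+\vartheta_n)$, and $\phi_1=\rho^{-r}$ tends to infinity at the right endpoint. This proves (i). Next, $g_k-g_1=\sum_j\varepsilon_{kj}z_j'/z_j$ differs from $\varepsilon_{k0}\,v/u$ by a bounded function, and $g_2-g_1=v/u$. Since
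\begin{equation}\label{energy}
\int_{\tau(s)}^{\tau^*}\Big(\frac vu\Big)^2\dd\tau=\int_s^\infty v^2,
\end{equation}
we obtain (ii). Statement (iii) follows from \eqref{energy}, because $(\phi_2/\phi_1)'=z_0'\geq v/u>0$.

For (iv), suppose that $a^k_j=0$ for all $j\neq k$. Then $1/\phi_k$ is a positive affine function on $[0,\tau^*)$, for every $(n,n')$. Choose $(n,n')$ with $\vartheta_n$ and $\vartheta_{n'}$ finite. By \eqref{energy}, $z_0$ is then bounded, so $M_k(z)$ is bounded away from zero. As $\rho'$ is bounded and $\rho\to0$, we get $1/\phi_k=\rho^r/M_k(z)=O((\tau^*-\tau)^2)$. No positive affine function has this property. Since also $w_k>0$ for all $k$, (F1) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable} and Corollary \ref{cor:MJLS}]
Take $d$ and $a^1,\dots,a^d$ from Proposition \ref{prop:embed}, and fix an index $n_0$ with $\vartheta_{n_0}=0$.

{\bf The complexity of feasibility.} By Lemma \ref{lem:penal}, the horizon $T=1$ is feasible for \eqref{MJLS} if and only if there is an integer $j$ such that $\sum_i\operatorname{tr}Y_0^{L,i}\leq j$ for all $L\in\mathbb N$. For rational data these traces are computable, uniformly in $L$ and the data, by (K1). A computable real is at most $j$ if and only if, for every $k$, its approximation with accuracy $2^{-k}$ is at most $j+2^{-k}$. Thus the set in Corollary \ref{cor:MJLS} is $\Sigma^0_2$. So is the set in statement 1, because by Theorem \ref{thm:criterion} we may compute it in the basic case with all switching rates equal to one.

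For $w=w(n_0,n')$ we have $\tau^*=\frac12$. By Theorem \ref{thm:criterion} and Proposition \ref{prop:embed}, $T=1$ is feasible if and only if $\vartheta_{n'}<\infty$. This proves statement 1 and Corollary \ref{cor:MJLS}.

{\bf The critical horizons.} For rational $w$, a critical horizon is positive and left-c.e.\ by (K1). Conversely, let $\theta>0$ be left-c.e. Choose an integer $k$ with $k\theta\geq\frac12$, and an index $n$ with $\vartheta_n=k\theta-\frac12$. The target $w=w(n,n_0)$ satisfies (F1) and (F3), and has $\tau^*=k\theta$. The solution of \eqref{LV} started at $kw$ is $k\phi(k\,\cdot)$. So $kw$ also satisfies (F1) and (F3), and its critical horizon is $\theta$.

{\bf A noncomputable value.} Choose $n'$ such that $\vartheta_{n'}$ is finite and not computable, and let $w=w(n_0,n')$. Then $T=1$ is feasible and $t_0=\frac12$. Start from $(x,c,i)=(\be_1,0,1)$, and let $\xi^*$ and $\xi^L$ be as in Lemma \ref{lem:penal}. Consider the event that $\alpha$ does not jump in $[0,1]$, which has probability $e^{q^{11}}$. On this event $\xi^L$ is a deterministic continuous function, computable from $L$. So $|\xi^L|\leq K_L$ there, for a computable sequence $(K_L)$. On the same event $X^1\equiv1$ under $\xi^*$. By Proposition \ref{prop:rigid}, the second component of $\xi^*_t$ then equals $(\phi_2/\phi_1)'(1-t)$ for a.e.\ $t>\frac12$. Integrating over $\frac12<t<1-\tau(s)$, and using Proposition \ref{prop:embed}(iii) and \eqref{convexity}, we obtain
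\begin{equation}\label{tail}
\int_s^\infty b_{n'}^2\leq2e^{-q^{11}}(V-V^L)+2K_L^2\big(\tfrac12-\tau(s)\big),\qquad L,s\in\mathbb N.
\end{equation}
By (K1), the numbers $V^L$, $\tau(s)$ and $\int_0^sb_{n'}^2$ are uniformly computable. Suppose that $V$ is computable, and let $\epsilon>0$ be rational. Since $V^L\uparrow V$, a search finds $L$ for which the first term in \eqref{tail} is less than $\epsilon$. Since $\tau(s)\uparrow\frac12$, a second search finds $s$ for which the second term is less than $\epsilon$. Then $\int_0^sb_{n'}^2$ is within $2\epsilon$ of $\frac12+\vartheta_{n'}$. So $\vartheta_{n'}$ is computable, a contradiction. Finally, a computable function $L(k)$ as in statement 3 would make $V$ computable.
\end{proof}

\section{Conclusion}
For the execution problem \eqref{cost}-\eqref{state}, with one halting regime per asset and positive switching rates, we determined exactly when the expected cost is finite from every initial state. Near the terminal time the portfolio weights are forced to follow a Lotka--Volterra trajectory, and an arbitrary portfolio can join that trajectory only through its explosion. Since Lotka--Volterra systems can carry out arbitrary computations, feasibility of a linear terminal constraint under regime switching is undecidable. Any effective solvability test for the corresponding singular Riccati systems must therefore rely on structural assumptions, such as the permanent access to the exchange assumed in \cite{FSX,FRSX,AKPP}. Our construction uses many regimes, and we do not know the smallest number for which undecidability occurs.

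\appendix
\section{Proof of Lemma \ref{lem:ODE}}
Steps 1 and 2 adapt the method of Richardson \cite{Richardson}.

{\bf Step 1: a function with supremum $\vartheta_n$.} By (K2), there is a polynomial $P(n,\zeta)$, $\zeta=(\zeta_1,\dots,\zeta_k)$, with integer coefficients such that, for every $n\in\mathbb N$,
\[
E_n=\{(\zeta_1,\zeta_2):\zeta\in\Z^k,\ P(n,\zeta)=0\}.
\]
By adding an unknown, we may assume that $k\geq3$ and that $\zeta_k$ does not occur in $P$. For $(\omega,\zeta)\in[-4,4]\times\R^k$ put
\[
R=\frac{\zeta_1}{1+\zeta_2^2},\qquad\Gamma=1+n^2+|\zeta|^2,\qquad F=P(n,\zeta)^2+(1+\cos\omega)+\sum_{j=1}^k\sin^2(\omega\zeta_j).
\]
Since $1+\cos\omega\geq2(|\omega|-\pi)^2/\pi^2$ on $[-4,4]$, we have $\big||\omega|-\pi\big|\leq3\sqrt F$. Hence
\[
|\sin(\pi\zeta_j)|\leq(1+3|\zeta_j|)\sqrt F\leq4\Gamma\sqrt F.
\]
Let $\bar\zeta\in\Z^k$ be an integer point nearest to $\zeta$. Then $|\zeta_j-\bar\zeta_j|\leq\min\{\frac12,2\Gamma\sqrt F\}$. On the segment from $\zeta$ to $\bar\zeta$, the gradients of $P(n,\cdot)$ and $R$ are bounded by a constant times a power of $\Gamma$. So there are positive integers $c_0$ and $r$, depending only on $P$, such that
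\begin{equation}\label{round}
|P(n,\bar\zeta)|+\Gamma\,|R(\zeta)-R(\bar\zeta)|\leq c_0\Gamma^r\sqrt F.
\end{equation}
Define
\[
G(\omega,\zeta)=R-\Gamma^{-1}-c_0^2\,\Gamma^{2r+1}F.
\]
If $c_0\Gamma^r\sqrt F<1$, then \eqref{round} shows that the integer $P(n,\bar\zeta)$ is zero and that $G\leq R(\bar\zeta)\leq\vartheta_n$. Otherwise $G\leq R-\Gamma\leq0\leq\vartheta_n$. On the other hand, if $\omega=\pi$ and $\zeta$ is an integer zero of $P(n,\cdot)$, then $G=R(\zeta)-\Gamma^{-1}$, and $\Gamma$ can be made arbitrarily large through $\zeta_k$. Therefore $\sup G=\vartheta_n$.

{\bf Step 2: a dense curve.} Let $\omega(s)=4\sin s$ and $\zeta_j(s)=s\sin(s^{2j})$. Fix a point $(\hat\omega,\hat\zeta)\in[-4,4]\times\R^k$. We claim that there are arbitrarily large $s_0$, and intervals $I\subset[s_0,s_0+1]$ of length $s_0^{-2k-1}$, on which $(\omega(s),\zeta(s))$ is within $K/s_0$ of this point.

Choose a large $s_0>|\hat\zeta|$ with $\omega(s_0)=\hat\omega$. Given $s_{j-1}\geq s_0$, the phase $s^{2j}$ increases by at least $2\pi$ on $[s_{j-1},s_{j-1}+2\pi s_0^{1-2j}]$. By the intermediate value theorem, this interval contains a point $s_j$ with $\zeta_j(s_j)=\hat\zeta_j$. Let $I=[s_k,s_k+s_0^{-2k-1}]$. For $s\in I$ and $0\leq j\leq k$ we have $0\leq s-s_j\leq Ks_0^{-2j-1}$. On $[s_0,s_0+1]$ the derivative of $\omega$ is bounded by $4$, and that of $\zeta_j$ by $Ks_0^{2j}$. The claim follows.

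{\bf Step 3: turning the supremum into an integral.} Write $G(s)=G(\omega(s),\zeta(s))$, and let $\mu$ solve
\[
\frac{\mathrm d\mu}{\mathrm ds}=b^2-e^{-2s},\qquad b=\exp\big(s^2(G(s)-\mu)-s\big),\qquad\mu(0)=0.
\]
We have $\mu\geq-\frac12$. So $b$ is bounded on bounded intervals, and $\mu$ exists on $[0,\infty)$. Whenever $\mu\geq\vartheta_n$, its derivative is nonpositive, because $G\leq\vartheta_n$. Hence $\mu\leq\vartheta_n$, and
\[
\mu_\infty:=\lim_{s\to\infty}\mu(s)=\int_0^\infty b^2\dd s-\frac12\leq\vartheta_n.
\]
Suppose that $\mu_\infty<\vartheta_n$. By Step 1, $G>\mu_\infty+2\epsilon$ at some point, for some $\epsilon>0$. For large $s_0$, we then have $G(s)-\mu(s)\geq\epsilon$ on the corresponding intervals $I$ of Step 2. Thus
\[
\int_Ib^2\dd s\geq s_0^{-2k-1}\exp(2\epsilon s_0^2-2s_0-2)\longrightarrow\infty,
\]
which contradicts $\mu_\infty<\infty$. Hence $\int_0^\infty b^2\dd s=\frac12+\vartheta_n$.

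{\bf Step 4: the polynomial system.} Let $y(s)$ be the vector with entries
\begin{gather*}
b,\quad1/b,\quad\mu,\quad n,\quad s,\quad e^{-s},\quad\sin s,\quad\cos s,\quad\sin\omega,\quad\cos\omega,\quad\Gamma^{-1},\quad(1+\zeta_2^2)^{-1},\\
\sin(s^{2j}),\quad\cos(s^{2j}),\quad\sin(\omega\zeta_j),\quad\cos(\omega\zeta_j)\qquad(1\leq j\leq k).
\end{gather*}
The functions $\omega$, $\zeta_j$, $\Gamma$ and $G$ are integer polynomials in the entries other than $b$, $1/b$ and $\mu$. By the chain rule, so are the derivatives of these entries, and hence so is $\mathrm dG/\mathrm ds$. The derivative of $\mu$ is an integer polynomial in $y$ by definition. The same holds for $b$ and $1/b$, since
\[
\frac{\mathrm d}{\mathrm ds}\log b=2s(G-\mu)+s^2\Big(\frac{\mathrm dG}{\mathrm ds}-b^2+e^{-2s}\Big)-1.
\]
As $n$ is itself an entry of $y$, we obtain one system $\mathrm dy/\mathrm ds=f(y)$ for all $n$. Every entry of $y(0)$ equals $0$, $1$, $n$ or $1/(1+n^2)$. The lemma follows with $y^n=y(0)$ and $b_n=b$. \qed

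\end{document}
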